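# A Short Proof of Posterior Consistency for the GD Prior using Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh and Dey state that the posterior formed from a Bregman divergence likelihood and their GD prior contracts almost surely at the rate $n^{-\kappa}$, for every $\kappa<1/2$, whenever the dimension satisfies $p_n=o(n)$. We show that this statement is false, so it cannot be proved at its printed strength. With their assumptions read per observation, the conclusion holds when $p_n=o(n^{1-2\kappa})$, and no weaker condition on $p_n$ suffices. The proof consists of Hoeffding's lemma and two convexity arguments. It needs no test, preliminary estimator, empirical process bound or prior mass estimate.

KEY WORDS: Bregman divergence; Convexity; GD prior; Posterior contraction.

## 1 Introduction

Consider independent responses $y_1,\ldots,y_n$ with densities

$$f(y_i\mid\beta)=\exp\{-\mathrm{BD}_\phi(y_i,h(x_i^{\mathrm T}\beta))\},\qquad \beta\in\mathbb R^{p_n},\tag{1}$$

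with respect to a measure that does not depend on $\beta$. Here $\mathrm{BD}_\phi(y,\mu)=\phi(y)-\phi(\mu)-(y-\mu)\phi'(\mu)$ is the Bregman divergence of a strictly convex function $\phi$, $h$ is a link function, and $x_i^{\mathrm T}$ is the $i$th row of a fixed matrix $X$. The true value $\beta^*$ has a fixed number $p^*$ of non-zero entries. Goh and Dey (n.d.) combine (1) with the Gaussian and double exponential (GD) prior

$$\pi(\beta)\propto\exp\Big\{-\sum_{j=1}^{p_n}\lambda_jg(\beta_j)\Big\},\qquad g(x)=\frac{cx^2}{\sqrt{1+c^2x^2}},\tag{2}$$

where $c>0$ is fixed and $\lambda_j>0$. Their Theorem 1 asserts that, under regularity conditions and $p_n=o(n)$,

$$\Pi(\|\beta-\beta^*\|>n^{-\kappa}\mid y)\longrightarrow0\quad\text{almost surely}\tag{3}$$

for $0<\kappa<1/2$.

This assertion is false. For example, with $p_n=\lfloor n^{3/4}\rfloor$ and $\kappa=1/4$, there is a logistic regression that meets all their conditions and in which the probability in (3) tends to one. We therefore prove (3) in the largest possible range of dimensions, which is $p_n=o(n^{1-2\kappa})$. For neighborhoods of fixed radius, we obtain strong consistency throughout the range $p_n=o(n)$.

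The argument of Goh and Dey follows the testing method of Schwartz (1965), as used by Armagan et al. (2013). It requires a test, bounds on its two errors, a lower bound on the marginal likelihood and a prior mass estimate. The test rests on an inequality of Fan and Song (2010), which comes from empirical process theory. In a different approach, Spokoiny (2013) obtains concentration at the scale $\sqrt{p_n/n}$ for flat and regular priors from a uniform quadratic approximation of the log likelihood. In fixed dimension, Brunel (2026) treats log-concave posteriors by convex analysis.

Our proof compares the posterior density at $\beta^*+u$ with its value at $\beta^*+u/2$, so that the normalizing constant cancels. Dilation is a familiar way to bound the tails of log-concave densities (Lovász and Vempala, 2007). Its infinitesimal form, integration by parts, was applied to the Laplace prior by Dalalyan et al. (2018). The comparison needs a lower bound for the loss on a single sphere. We deduce this from bounds at individual points, in the spirit of the convexity lemma of Pollard (1991). To allow a growing dimension, we adapt the classical device of bounding a midpoint convex function from its values on a set of positive measure (Ostrowski, 1929).

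Section 2 records the properties of the prior that we need. Section 3 states the consistency theorem and its three lemmas, and Section 4 gives the counterexamples. Section 5 concludes. The proofs are in the Appendix.

## 2 GD prior

With $t=cx$, differentiation gives

$$g'(x)=\frac{t(2+t^2)}{(1+t^2)^{3/2}},\qquad g''(x)=\frac{c(2-t^2)}{(1+t^2)^{5/2}}.$$

We use the following properties.

P1. The function $g$ is even and increasing in $|x|$, and $g(0)=0$.

P2. We have $|g'|\le2$ and $g''\le2c$.

P3. We have $g(x)\ge|x|-1/c$. Hence the prior is proper, and so is the posterior, since $\mathrm{BD}_\phi\ge0$.

Goh and Dey also state that $g$ is convex. In fact $g''(x)<0$ for $|cx|>\sqrt2$, so the posterior need not be log-concave. We use only the convexity of the loss.

## 3 Posterior Consistency

Let $P$ and $E$ denote probability and expectation under $\beta^*$. Define

$$\ell_i(u)=\log\frac{f(y_i\mid\beta^*)}{f(y_i\mid\beta^*+u)},\qquad L(u)=\sum_{i=1}^n\ell_i(u),\qquad \lambda^*=\Big(\sum_{j:\beta_j^*\ne0}\lambda_j^2\Big)^{1/2}.$$

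Then $L(0)=0$ and $Ee^{-L(u)}=1$. Let $\mathcal B^*$ be a compact convex set containing the ball of radius $\delta>0$ about $\beta^*$. We use the assumptions of Goh and Dey in the following form, where the positive constants $\delta,C,K,M,\Lambda$ do not depend on $n$.

A1. The Fisher information $\mathcal I_n(\beta)$ is positive definite at $\beta^*$, and $\|\mathcal I_n(\beta)\|\le Cn$ on $\mathcal B^*$.

A2. For a sufficiently large $K_n$, we have $|\ell_i(u)-\ell_i(v)|\le K|x_i^{\mathrm T}(u-v)|$ whenever $|y_i|\le K_n$ and $\beta^*+u,\beta^*+v\in\mathcal B^*$. Moreover,

$$\sup_{\|u\|\le\delta}\Big|E\,\frac1n\sum_{i=1}^n\ell_i(u)\mathbf 1\{|y_i|>K_n\}\Big|=o(p_n/n).$$

A3. The function $L$ is convex, and $E|L(u)|\ge Mn\|u\|^2$ whenever $\beta^*+u\in\mathcal B^*$.

A4. The numbers $|\beta_j^*|$ and $E|y_i|$ are bounded. For large $n$, the singular values of $X/\sqrt n$ are bounded away from zero and are at most $\Lambda$.

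A5. $p_n=o(n)$.

Besides the uniformity of the constants, this form involves two points of interpretation.

First, A1–A3 are normalized per observation, as are the conditions of Fan and Song (2010) on which they are modeled. The printed A3 has no factor $n$. Section 4.1 shows that without this factor (3) fails even for $p_n=1$.

Second, "sufficiently large" in A2 is taken to mean

$$\sum_n\ \sup_{\beta\in\mathcal B^*}P_\beta\Big(\max_{i\le n}|y_i|>K_n\Big)<\infty.\tag{4}$$

For bounded responses, any $K_n$ above the bound satisfies (4). The original argument also needs the truncation probability to be negligible: it appears in the inequality of Fan and Song, and is dropped when that inequality is applied under $\beta^*$ and under the alternatives. For canonical links we can dispense with A2 and (4) altogether.

**Theorem 1** (Consistency)**.** *Assume either*

*(a) A2–A4, with any link, or*

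*(b) A1 and A3, with the canonical link.*

*Let $0<r_n\le\delta$ satisfy $p_n+\log n=o(nr_n^2)$ and $\lambda^*=o(nr_n)$. Then almost surely, for all large $n$,*

$$\Pi(\|\beta-\beta^*\|>r_n\mid y)\le\exp(-Mnr_n^2/7).\tag{5}$$

*In particular, if $\lambda^*$ is bounded, then:*

*(i) conclusion (3) holds for every $\kappa\in(0,1/2)$ such that $p_n=o(n^{1-2\kappa})$;*

*(ii) under A5, $\Pi(\|\beta-\beta^*\|>\epsilon\mid y)\to0$ almost surely for every $\epsilon>0$.*

Since $p^*$ is fixed, $\lambda^*$ is bounded when the weights of the non-zero coefficients are bounded. The weights of the zero coefficients are unrestricted. Part (i) covers every $\kappa<1/2$ when $p_n=n^{o(1)}$. It covers every $\kappa\le3/8$ under the condition $p_n^4\log p_n=o(n)$, which Goh and Dey impose for asymptotic normality.

From now on, write $p=p_n$, $r=r_n$ and $N=nr^2$. The first lemma is deterministic, and is the only step that involves the prior.

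**Lemma 1** (Halving)**.** *If $L$ is convex and $L(u)\ge m$ whenever $\|u\|=r$, then*

$$\Pi(\|\beta-\beta^*\|>r\mid y)\le2^p\exp(\lambda^*r-m/2).$$

The second lemma concerns one point $u$ at a time. Put $\tilde L(u)=\sum_i\ell_i(u)\mathbf 1\{|y_i|\le K_n\}$ in case (a) and $\tilde L=L$ in case (b), and let $D(u)=E\tilde L(u)$. By (4) and the Borel–Cantelli lemma, almost surely $\tilde L\equiv L$ for all large $n$.

**Lemma 2.** *Under the hypotheses of Theorem 1, there is a constant $\sigma\ge1$ such that, for large $n$ and uniformly in $\|u\|\le r$,*

$$E\exp[t\{\tilde L(u)-D(u)\}]\le\exp(t^2\sigma^2n\|u\|^2/2),\qquad|t|\le1,\tag{6}$$

$$Mn\|u\|^2-o(N)\le D(u)\le\sigma^2n\|u\|^2/2+\log2.\tag{7}$$

The third lemma passes from individual points to the whole sphere.

**Lemma 3.** *Under the hypotheses of Theorem 1, almost surely, $\min_{\|u\|=r}L(u)\ge MN/3$ for all large $n$.*

## 4 Counterexamples

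Both examples are logistic regressions. Thus $y_i\in\{0,1\}$ and

$$\mathrm{BD}_\phi(y,h(\theta))=\xi(\theta)-y\theta,\qquad\xi(\theta)=\log(1+e^\theta).$$

This loss is convex and $1$-Lipschitz in $\theta$. Hence A2 and (4) hold with $K=K_n=1$, and the truncated terms vanish. The function $\xi''$ is positive, even, decreasing in $|\theta|$ and at most $1/4$.

### 4.1 Necessity of the Normalization

Take $p=1$, $\beta^*=1$, $\mathcal B^*=[1/2,3/2]$ and a fixed $\lambda_1$. Let $x_1=\sqrt n$, $x_2=1$ and $x_i=0$ for $i>2$. Then A1, A2, A4 and A5 hold. So does the printed A3, because

$$E|L(u)|\ge EL(u)\ge E\ell_2(u)\ge\xi''(3/2)\,u^2/2,\qquad|u|\le1/2.$$

The likelihood of $y_1$ is at most $1$, and it is at least $1/2$ on one of the half-lines $\beta\ge0$ and $\beta\le0$. The prior density times the likelihood of $y_2$ is one of two fixed, positive, bounded functions. The remaining observations contribute a constant factor. The posterior density is therefore bounded uniformly in $n$ and the data, and the probability in (3) tends to one for every $\kappa>0$.

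### 4.2 Necessity of the Dimension Condition

Restoring the factor $n$ does not rescue the range $p_n=o(n)$. Nor does tuning a common weight.

**Theorem 2** (Sharpness)**.** *Let $0<\kappa<1/2$ and $p_n=o(n)$. Suppose that $p_n\ge\tau n^{1-2\kappa}$ for some $\tau>0$ and all $n$ in an infinite set $\mathcal N$. Then there is a logistic regression with $p^*=1$, satisfying A1–A5 and (4), in which for every sequence of data*

$$\Pi(\|\beta-\beta^*\|>n^{-\kappa}\mid y)\longrightarrow1\qquad(n\to\infty,\ n\in\mathcal N).$$

*This holds whenever $\max_j\lambda_j=o(n)$. It also holds whenever the weights are all equal, with arbitrary dependence on $n$.*

Thus $p_n=o(n^{1-2\kappa})$ is necessary and sufficient for (3) to hold in all models that satisfy A1–A5 and have bounded weights. Related lower bounds for Laplace priors in Gaussian models are due to Castillo et al. (2015, Theorem 7) and Bhattacharya et al. (2016).

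The original proof overlooks the dimension in two places. Its inequality (51) places the unpenalized estimator within $n^{-\kappa}/2$ of $\beta^*$. However, in the standard Gaussian linear model with $X^{\mathrm T}X=nI$, the squared error of this estimator is distributed as $\chi^2_p/n$. Its inequality (54) claims prior mass $\exp(-c_6n^{1-2\kappa})$ by appeal to Theorem 2 of Armagan et al. (2013). That theorem concerns a prior whose scale shrinks with $n$, and the smaller mass $e^{-dn}$.

## 5 Concluding Remarks

The consistency theorem of Goh and Dey is false as printed. After normalization, it holds exactly in the range $p_n=o(n^{1-2\kappa})$. In our proof, the cost of the dimension appears as two volume ratios, one in Lemma 1 and one in Lemma 3.

The prior enters only through two facts. Halving a zero coefficient's deviation does not increase its penalty, and the penalty on the other coefficients is Lipschitz. Hence Theorem 1 holds with the same proof for the Laplace prior. It also holds for the group GD penalty $\sum_k\lambda_kg(\|\beta_k\|)$, with $\lambda^*$ computed over the non-zero groups.

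## APPENDIX: PROOFS

### Proof of lemma 1

We may assume $m\ge2\lambda^*r$, since otherwise the bound exceeds one. Let $q$ be the posterior density of $u=\beta-\beta^*$.

Replace $u$ by $u/2$. If $\beta_j^*=0$, the $j$th penalty term does not increase, by P1. If $\beta_j^*\ne0$, it increases by at most $\lambda_j|u_j|$, by P2. By the Cauchy–Schwarz inequality, the total increase is at most $\lambda^*\|u\|$.

For $\|u\|>r$, convexity and $L(0)=0$ give $L(u/2)\le L(u)/2$ and $L(u)\ge m\|u\|/r$. Hence

$$\log\frac{q(u)}{q(u/2)}\le\lambda^*\|u\|-\frac{L(u)}2\le\frac{\|u\|}r\Big(\lambda^*r-\frac m2\Big)\le\lambda^*r-\frac m2 .$$

Integrate $q(u)\le e^{\lambda^*r-m/2}q(u/2)$ over $\|u\|>r$, and use $\int_{\mathbb R^p}q(u/2)\,du=2^p$. ∎

### Proof of lemma 2

Since $|x|\le x+2e^{-x}$ and $Ee^{-L(u)}=1$, A3 gives $EL(u)\ge Mn\|u\|^2-2$. The difference $D-EL$ is uniformly $o(p)$ in case (a), by A2, and is zero in case (b). This proves the lower bound in (7).

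*Case (a).* Hoeffding's lemma (Hoeffding, 1963) states that $Ee^{t(Z-EZ)}\le e^{t^2b^2/2}$ for all real $t$ if $|Z|\le b$. The summands of $\tilde L(u)$ are independent and bounded in absolute value by $K|x_i^{\mathrm T}u|$. Since $\|Xu\|^2\le\Lambda^2n\|u\|^2$, (6) holds with $\sigma=\max(1,K\Lambda)$.

On the event $\mathcal E=\{\max_i|y_i|\le K_n\}$ we have $\tilde L=L$. By (4), and by (6) with $t=-1$, for large $n$,

$$\tfrac12\le P_{\beta^*+u}(\mathcal E)=E\big[e^{-L(u)}\mathbf 1_{\mathcal E}\big]\le Ee^{-\tilde L(u)}\le\exp\{-D(u)+\sigma^2n\|u\|^2/2\}.$$

This is the upper bound in (7).

*Case (b).* For the canonical link, $L(u)=D(u)-S^{\mathrm T}u$ with $S=X^{\mathrm T}(y-Ey)$. Moreover $D(0)=0$, $\nabla D(0)=0$ and $\nabla^2D(u)=\mathcal I_n(\beta^*+u)$. Thus A1 gives $D(u)\le\sigma^2n\|u\|^2/2$ with $\sigma^2=\max(1,C)$. Finally, $Ee^{-L(-tu)}=1$ shows that the left side of (6) equals $e^{D(-tu)}$, which proves (6). ∎

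### Proof of lemma 3

Fix $\eta\in(0,1)$ so small that

$$M(1-\eta)^2/2-\sigma^2\eta^2/2-3\eta>M/3.\tag{8}$$

Call a point $u$ of the ball $B=\{\|u\|\le r\}$ *bad* if $|\tilde L(u)-D(u)|>\eta N$. By (6) with $t=\pm\eta/\sigma^2$ and Markov's inequality, each point is bad with probability at most $2e^{-\eta^2N/(2\sigma^2)}$. Let $F$ be the fraction of the volume of $B$ that is bad. Fubini's theorem and Markov's inequality give

$$P\big\{F\ge\tfrac12(\eta/2)^p\big\}\le4(2/\eta)^pe^{-\eta^2N/(2\sigma^2)}.$$

The right side is summable, because $p+\log n=o(N)$. So almost surely, for all large $n$, we have $F<\frac12(\eta/2)^p$ and $\tilde L\equiv L$.

Fix such data and any $u$ with $\|u\|=r$. Draw $v$ uniformly from $\eta B$ and put $w=(u+v)/2$. Each of $v$ and $w$ is uniform on a ball inside $B$ of radius at least $\eta r/2$, so each is bad with probability less than $1/2$. We can therefore choose $v$ so that neither is bad.

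Now $\|v\|\le\eta r$ and $\|w\|\ge(1-\eta)r/2$. Convexity and (7) give

$$\begin{aligned}L(u)&\ge2L(w)-L(v)\ge2D(w)-D(v)-3\eta N\\&\ge\big\{M(1-\eta)^2/2-\sigma^2\eta^2/2-3\eta-o(1)\big\}N.\end{aligned}$$

The $o(1)$ term does not depend on $u$, so (8) completes the proof. ∎

### Proof of theorem 1

By Lemma 3, almost surely Lemma 1 applies with $m=MN/3$ for all large $n$. Hence

$$\Pi(\|\beta-\beta^*\|>r\mid y)\le\exp(p\log2+\lambda^*r-MN/6).$$

Both $p$ and $\lambda^*r$ are $o(N)$, which proves (5). For (i), take $r_n=\min(n^{-\kappa},\delta)$. For (ii), take $r_n=\min(\epsilon,\delta)$. ∎

### Proof of theorem 2

*The model.* We use the following theorem of Kashin (1977). There is an absolute constant $\gamma>0$ such that every $\mathbb R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\|z\|_1\ge\gamma\sqrt n\|z\|$.

Choose $s\in(0,1]$ so small that

$$H:=s^2/4+8cs/g(1)\le\tau/(2e).$$

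For large $n$ we have $p\le n/2$. Let $X$ have its columns in Kashin's subspace, with $X^{\mathrm T}X=s^2nI$. Let $\beta^*=(1,0,\ldots,0)^{\mathrm T}$, and let $\mathcal B^*$ be the unit ball about $\beta^*$. Assumptions A1, A4 and A5 are immediate, and A2 and (4) were checked in Section 4.

To check A3, fix $\beta\in\mathcal B^*$ and let $J=\{i:|x_i^{\mathrm T}\beta|>4/\gamma\}$. Since $\|X\beta\|^2\le4n$, we have $|J|\le\gamma^2n/4$. For $z=Xu$, the Cauchy–Schwarz inequality gives

$$\sqrt n\Big(\sum_{i\notin J}z_i^2\Big)^{1/2}\ge\|z\|_1-\sqrt{|J|}\,\|z\|\ge\frac\gamma2\sqrt n\,\|z\|.$$

Therefore

$$u^{\mathrm T}\mathcal I_n(\beta)u=\sum_i\xi''(x_i^{\mathrm T}\beta)z_i^2\ge\xi''(4/\gamma)\gamma^2s^2n\|u\|^2/4.$$

The function $EL(u)$ and its gradient vanish at $0$, and its Hessian is $\mathcal I_n(\beta^*+u)$. Since $E|L|\ge EL$, A3 holds with $M=\xi''(4/\gamma)\gamma^2s^2/8$.

Put $r=n^{-\kappa}$. For each large $n\in\mathcal N$, one of the following two cases applies.

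*Case 1: $\max_j\lambda_j\le4sn/g(1)$.* By P2, the Hessian of $V=-\log\pi(\cdot\mid y)$ is at most $HnI$. Hence, for every $\beta$,

$$1=\int e^{-V(\beta+w)}dw\ge e^{-V(\beta)}\int e^{-\nabla V(\beta)^{\mathrm T}w-Hn\|w\|^2/2}dw\ge e^{-V(\beta)}\Big(\frac{2\pi}{Hn}\Big)^{p/2}.$$

So the posterior density is at most $\{Hn/(2\pi)\}^{p/2}$. A ball of radius $r$ has volume at most

$$e^{p/2}\int e^{-p\|w\|^2/(2r^2)}dw=(2\pi er^2/p)^{p/2}.$$

Since $p\ge\tau nr^2\to\infty$ along $\mathcal N$, it follows that

$$\Pi(\|\beta-\beta^*\|\le r\mid y)\le(eHnr^2/p)^{p/2}\le2^{-p/2}\longrightarrow0.$$

*Case 2: all weights equal some $\lambda>4sn/g(1)$.* Take $n$ so large that $r\le g(1)/8$, and let $\|u\|\le r$. The losses at $\beta^*+u$ and at $u$ differ by at most $\|X\beta^*\|_1\le sn$. By P1 and P2, $g(1+u_1)-g(u_1)\ge g(1)-4r\ge g(1)/2$. Thus

$$\log\frac{\pi(\beta^*+u\mid y)}{\pi(u\mid y)}\le sn-\lambda g(1)/2\le-sn.$$

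Integrating $\pi(\beta^*+u\mid y)\le e^{-sn}\pi(u\mid y)$ over $\|u\|\le r$ gives $\Pi(\|\beta-\beta^*\|\le r\mid y)\le e^{-sn}\to0$. ∎

## REFERENCES

Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U., and Strawn, N. (2013), "Posterior consistency in linear models under shrinkage priors," *Biometrika*, 100, 1011–1018.

Bhattacharya, A., Dunson, D. B., Pati, D., and Pillai, N. S. (2016), "Sub-optimality of some continuous shrinkage priors," arXiv:1605.05671.

Brunel, V.-E. (2026), "Bernstein–von Mises theorem for log-concave posteriors," arXiv:2602.10256.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian linear regression with sparse priors," *The Annals of Statistics*, 43, 1986–2018.

Dalalyan, A. S., Grappin, E., and Paris, Q. (2018), "On the exponentially weighted aggregate with the Laplace prior," *The Annals of Statistics*, 46, 2452–2478.

Fan, J., and Song, R. (2010), "Sure independence screening in generalized linear models with NP-dimensionality," *The Annals of Statistics*, 38, 3567–3604.

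Goh, G., and Dey, D. K. (n.d.), "Bayesian modeling of sparse high-dimensional data using divergence measures," manuscript, University of Connecticut.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Kashin, B. S. (1977), "Diameters of some finite-dimensional sets and classes of smooth functions," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41, 334–351.

Lovász, L., and Vempala, S. (2007), "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, 30, 307–358.

Ostrowski, A. (1929), "Über die Funktionalgleichung der Exponentialfunktion und verwandte Funktionalgleichungen," *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 38, 54–62.

Pollard, D. (1991), "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, 7, 186–199.

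Schwartz, L. (1965), "On Bayes procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Spokoiny, V. (2013), "Bernstein–von Mises theorem for growing parameter dimension," arXiv:1302.3430.
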